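# A reordering dichotomy for perfect sampling from Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reordering its states makes the independent Metropolis-Hastings chain monotone, and so gives a perfect sampler that finds its own running time. We prove a converse for Markov random fields with finitely many labels, a fixed finite family of strictly positive interactions, and arbitrary site weights. Assume NP ≠ RP. Then a perfect sampler whose expected time is polynomial in the model size and in the unknown mixing time of the Gibbs sampler exists if and only if some ordering of the labels makes every interaction attractive. A corresponding dichotomy holds on the square lattice for each symmetric positive nearest-neighbour interaction stronger than the critical Ising interaction. It separates two-label from three-label Potts priors, and convex from non-convex smoothing priors.

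*MSC:* 60J10; 60K35; 62M40; 68Q17

*Keywords:* Perfect sampling; Backward coupling; Stochastic monotonicity; Metropolis-Hastings algorithms; Gibbs sampler; Mixing time; Potts model

## 1. Introduction

### 1.1. Self-timing perfect samplers

Backward coupling (Propp and Wilson, 1996) returns an exact draw from an invariant law, and it decides for itself how long the chain must run. For a monotone chain this decision is nearly optimal: two extremal paths meet within a logarithmic factor of the mixing time, which the user need not know. Corcoran and Tweedie (2002) showed that the required order may be hidden. The independent Metropolis-Hastings (IMH) chain becomes monotone once its states are ranked by the ratio of target to candidate.

There are also perfect samplers for non-monotone chains (Häggström and Nelander, 1998; Huber, 2004), but their guarantees need extra conditions, such as weak interaction. One would like a sampler that is always correct, and is fast whenever the chain happens to mix fast.

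In this paper we determine when such a sampler exists for finite-state Markov random fields with strictly positive interactions and arbitrary site weights. Unless NP = RP, it exists only when reordering the labels already provides one. We first define the models and the orderings. Section 2 gives the algorithm and states the dichotomy, Section 3 proves its negative half, and Section 4 treats some standard priors.

Fix a finite set $S$ of labels and a finite family $\mathcal F$ of *interactions*, each a strictly positive rational function of finitely many labels. An *$\mathcal F$-model* is a law

$$\pi(x)\propto h(x)=\prod_{i=1}^n g_i(x_i)\prod_e f_e(x_{I_e}),\qquad x\in S^n. \tag{1}$$

Here $f_e\in\mathcal F$, each $I_e$ is a tuple of distinct sites, and the *site weights* $g_i$ are arbitrary positive rational functions. In Bayesian terms, the interactions are the prior and the site weights are the likelihood. The *factor graph* joins each $e$ to the sites in $I_e$. In a *lattice model* the sites form a square box in $\mathbb Z^2$, and every nearest-neighbour edge carries the same symmetric interaction $f$.

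Let $P$ be the random-scan Gibbs sampler for $\pi$. Using the total variation distance, put

$$\bar d(t)=\max_{x,y}\|P^t(x,\cdot)-P^t(y,\cdot)\|,\qquad \tau(h)=\min\{t:\bar d(t)\le 1/4\}.$$

A sampler is a randomized algorithm whose only input is a description of $h$, of length $|h|$. We call it *self-timing* for a class of models if its expected running time on that class is bounded by a fixed polynomial in $|h|$ and $\tau(h)$.

### 1.2. Stochastic monotonicity and reordering

A *section* of $\mathcal F$ is a matrix $F$ obtained by fixing all but two arguments of an interaction, the two being taken in either order. For ordered pairs $p=(a,b)$ and $p'=(c,d)$ of distinct labels, put

$$J_F(p,p')=\frac14\log\frac{F(a,c)F(b,d)}{F(a,d)F(b,c)}. \tag{2}$$

If two sites are confined to $p$ and $p'$, each coded as $(-1,+1)$, then $F$ acts between them as an Ising interaction with coupling $J_F(p,p')$, times one-site factors.

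Given a total order on $S$, we call $\mathcal F$ *attractive* if $J_F(p,p')\ge0$ for all sections and all increasing pairs $p,p'$. We call it *repulsive* if all these couplings are at most zero. The *strength* of a symmetric interaction $f$ is $J(f)=\max_{p,p'}J_f(p,p')$. We compare it with the critical Ising coupling of the square lattice,

$$J_c=\tfrac12\log(1+\sqrt2).$$

Orders of this kind are familiar in optimization (Schlesinger, 2007; Kolmogorov and Živný, 2013) and approximate counting (Goldberg and Jerrum, 2007; Chen et al., 2015), where their absence leads to NP-hardness. Those results do not settle our question, since a self-timing sampler may take exponential time on a slowly mixing model.

Two other results are close to ours. Göbel et al. (2024) turn a finite chain into a perfect sampler when a bound on its mixing time is supplied. Bhatnagar et al. (2011) show that diagnosing convergence is hard for chains specified by arbitrary circuits. Here the chain is the ordinary Gibbs sampler. In the lattice case even the prior is fixed, so that only the data can encode a hard problem.

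## 2. Perfect sampling by reordering

### 2.1. Monotonicity of the componentwise IMH chain

Order $S$, and give $S^n$ the coordinatewise order, with least element $l$ and greatest element $u$. Write $\pi_i(\cdot\mid x)$ for the conditional law at site $i$ given the other coordinates of $x$.

A Gibbs update at $i$ applies the inverse distribution function of $\pi_i(\cdot\mid x)$ to a uniform variable. An IMH update at $i$ uses the candidate and weights

$$q_i=\pi_i(\cdot\mid u),\qquad w_i(a\mid x)=\pi_i(a\mid x)/q_i(a).$$

It draws $c\sim q_i$, and accepts $c$ if a uniform variable is at most $w_i(c\mid x)/w_i(x_i\mid x)$.

**Theorem 2.1.** *If $\mathcal F$ is attractive, then in every $\mathcal F$-model both updates preserve the order when run with common random numbers.*

**Proof.** For $a\prec c$, the ratio $\pi_i(c\mid x)/\pi_i(a\mid x)$ is nondecreasing in $x$. This follows from (2) on raising one coordinate at a time, and it settles the Gibbs update.

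It also shows that $w_i(c\mid x)/w_i(a\mid x)$ is nondecreasing in $x$, and so at most 1, its value at $u$. Thus $w_i(\cdot\mid x)$ is nonincreasing, and downward moves are always accepted. Let $x\preceq x'$ and let $c$ be proposed.

*Case (i):* $c\preceq x_i$. Both paths move to $c$.

*Case (ii):* $x_i\prec c\preceq x_i'$. The upper path moves to $c$, and the lower path ends at $x_i$ or $c$.

*Case (iii):* $x_i'\prec c$. Here

$$\frac{w_i(c\mid x)}{w_i(x_i\mid x)}\le\frac{w_i(c\mid x)}{w_i(x'_i\mid x)}\le\frac{w_i(c\mid x')}{w_i(x'_i\mid x')},$$

so the upper path accepts whenever the lower one does. □

**Remark.** The Gibbs case is classical. The proof shows that an attractive order is an IMH ordering, in the sense of Corcoran and Tweedie (2002), for all the conditional laws at once.

### 2.2. A backward coupling algorithm

Either update may be used in the following scheme.

**Two-path algorithm**

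1. Order $S$ so that $\mathcal F$ is attractive.
2. For each negative time, draw a uniform site and the random numbers for its update when they are first needed, and keep them.
3. For $t=1,2,4,\dots$, run paths from $l$ and $u$ from time $-t$ to time $0$.
4. When the two paths agree at time $0$, return their common value.

Let $T$ be the least integer $t$ for which they agree. The next result is due to Propp and Wilson (1996).

**Theorem 2.2.** *The output has law $\pi$. With $\bar d$ and $\tau$ referring to the chain used,*

$$\bar d(t)\le \mathsf P(T>t)\le n|S|\,\bar d(t),\qquad \mathsf E\,T=O(\tau\log 2n).$$

**Proof.** By Theorem 2.1 the two paths enclose every other path, including a stationary one. This gives exactness and the first inequality. The sum of the ranks of the labels lies between $0$ and $n|S|$, and it differs by at least one between the two paths unless they agree. Taking expectations gives the second inequality. Finally, $\bar d(j\tau)\le4^{-j}$. □

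### 2.3. The dichotomy

We can now state the main results.

**Theorem 2.3.** *Let $\mathcal F$ be a finite family of strictly positive rational interactions on a finite set $S$.*

*(i) If $\mathcal F$ is attractive in some order, then $\mathcal F$-models have a self-timing perfect sampler.*

*(ii) Otherwise, unless NP = RP, they have no self-timing sampler whose output law is always within total variation distance $1/4$ of $\pi$. This holds even for planar factor graphs whose degrees are bounded by a constant depending only on $\mathcal F$.*

**Theorem 2.4.** *Let $f$ be a symmetric, strictly positive rational interaction on $S^2$.*

*(i) If $f$ is attractive or repulsive in some order, then its lattice models have a self-timing perfect sampler.*

*(ii) Otherwise, if $J(f)>J_c$ and NP ≠ RP, they have no self-timing sampler whose output law is always within total variation distance $1/4$ of $\pi$.*

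Both parts (i) follow from Theorem 2.2 with Gibbs updates, the digits of each uniform variable being drawn as needed. For a repulsive lattice model, first reverse the order at the odd sites. Both parts (ii) are proved in Section 3.

**Remarks.** The negative statements concern all algorithms. They cover bounding chains, monotone chains on enlarged spaces, and stopping rules for ordinary simulation.

They also hold if $\tau$ is the mixing time of the componentwise IMH chain with candidates $\pi_i(\cdot\mid x^*)$, for any fixed $x^*$. With bounded degrees these candidates exceed a constant multiple of every conditional law. The IMH kernel then dominates a constant multiple of $P$, as in Mengersen and Tweedie (1996). Comparing spectral gaps bounds its mixing time by a polynomial in $|h|$ and $\tau(h)$.

The site weights are chosen adversarially in parts (ii), so we make no claim about typical data. We also leave open the lattice case in which no suitable order exists and $J(f)\le J_c$.

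## 3. Models that cannot be reordered

We use the PCP theorem in the following form (Arora et al., 1998; Feige, 1998). Consider 3-CNF formulas with $M$ clauses in which each variable occurs five times. There is a $\delta>0$ for which it is NP-hard to distinguish satisfiable formulas from *far* ones, in which every assignment violates at least $\delta M$ clauses.

Throughout, $M$ is large, and $c,C$ denote positive constants depending only on the interactions.

**Proposition 3.1.** *Suppose the interactions are as in Theorem 2.3(ii) or Theorem 2.4(ii). From a formula one can construct, in polynomial time, a model of the stated class and an efficiently decidable event $E$ such that:*

*(a) if the formula is satisfiable, then $\pi(E)=1-o(1)$;*

*(b) if it is far, then $\pi(E)=o(1)$ and $\tau(h)\le M^C$.*

This proves both theorems. Run a supposed sampler for 20 times its expected-time bound at $\tau=M^C$, and answer "far" if it halts with an output outside $E$. For a far formula this has probability at least $1-1/20-1/4-o(1)>2/3$. For a satisfiable formula it has probability at most $1/4+o(1)<1/3$. Hence NP ⊆ BPP, which implies NP = RP (Ko, 1982).

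We prove the proposition in four steps. The lack of an order yields Ising couplings of both signs. We encode the formula in an Ising model with couplings of logarithmic size. We simulate that model at fixed interaction strength. Finally we show that the simulation preserves rapid mixing.

### 3.1. Twisted walks

Form a graph on the ordered pairs of distinct labels, joining $p$ to $p'$ when $J_F(p,p')>0$ for some section $F$. Loops are allowed. The reversal $p=(a,b)\mapsto\bar p=(b,a)$ is an automorphism of this graph. A walk from some $p$ to $\bar p$ is called *twisted*.

**Lemma 3.2.** *One of the following holds:*

*(a) $\mathcal F$ is attractive in some order;*

*(b) $\mathcal F$ is repulsive in some order, and there is a twisted walk;*

*(c) the graph has edges, and each edge is the first step of a twisted walk of even length.*

**Proof.** If there are no edges, all couplings vanish and (a) holds. Otherwise divide the non-isolated pairs into classes, two pairs being equivalent when an even walk joins them.

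Let $K$ be a class. For distinct labels $a,b,d$,

$$J_F((a,b),p')=J_F((a,d),p')+J_F((d,b),p').$$

Taking $p'$ to be a neighbour of $(a,b)$, we obtain

$$(a,b)\in K\ \Longrightarrow\ (a,d)\in K\ \text{ or }\ (d,b)\in K. \tag{3}$$

Therefore "$a=b$ or $(a,b)\notin K\cup\bar K$" is an equivalence relation on $S$ with at least two blocks.

Any two partitions with at least two blocks separate a common pair. Indeed, suppose the first separates $a,b$ and the second does not. Choose $d$ outside their common block in the second partition. The first partition separates $d$ from $a$ or from $b$, and the second separates it from both. It follows that every class meets $K\cup\bar K$, so $K$ and $\bar K$ are the only classes.

If $K=\bar K$, traverse any edge from $p$, return to $p$, and follow an even walk to $\bar p$. This gives (c).

If $K\ne\bar K$, the relation $K$ is asymmetric, and (3) makes it transitive. Extend it to a total order. The neighbours of members of $K$ all lie in one class. If that class is $K$, no edge joins an increasing pair to a decreasing one. Since $J_F(p,\bar p')=-J_F(p,p')$, this gives (a). If that class is $\bar K$, the order is repulsive, and a step from $p\in K$ followed by an even walk to $\bar p$ is twisted. □

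### 3.2. A circuit in which errors do not spread

For a law $\mu$ on a product space, let $\Gamma(\mu)$ be the least constant such that, for all $\varphi$,

$$\operatorname{Var}_\mu\varphi\le\Gamma(\mu)\,\mathcal E_\mu(\varphi),\qquad \mathcal E_\mu(\varphi)=\sum_i\mathsf E_\mu\operatorname{Var}_\mu(\varphi\mid x_{-i}).$$

On $n$ sites the Gibbs sampler has spectral gap $1/(n\Gamma(\mu))$. For two-valued sites,

$$\mathcal E_\mu(\varphi)\ge\frac12\sum_{\{x,x'\}}\min\{\mu(x),\mu(x')\}\,(\varphi(x)-\varphi(x'))^2, \tag{4}$$

where the sum is over configurations differing at one site.

Given the formula, build a circuit on parallel wires in four stages.

1. Use four fan-outs to make five copies of each variable, and negate copies as required.
2. Swap adjacent wires until the literals of each clause are together.
3. Evaluate each clause with two OR gates.
4. Sort the $M$ results using comparators $(y,y')\mapsto(y\wedge y',y\vee y')$ on adjacent wires.

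Mark the $\lceil\delta M\rceil$ smallest outputs, and let $o$ be the largest of these. A satisfying assignment makes all marked outputs 1. For a far formula they are all 0 on every input.

We draw the circuit in $\mathbb Z^2$ as a list of *modules*, each a bounded set of sites carrying bits. The input bits come first, one per module. Every later module $j$ reads at most two earlier bits and has at most two outputs. Each output is read at most once. The module has a bounded penalty $H_j\ge0$, which is a quadratic polynomial with integer coefficients whose cross terms join lattice neighbours. For each value of the bits read, exactly one assignment to the module has $H_j=0$, and it gives the correct outputs.

Such encodings are standard (compare Barahona, 1982), and can be built as follows. Each of our finitely many gates, including the swap (McColl, 1981), has a planar circuit of copy, NOT and AND nodes. With output $z$, these nodes have penalties

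$$(z-y)^2,\qquad (z+y-1)^2,\qquad yy'-2yz-2y'z+3z.$$

The edge $yy'$ can be drawn alongside the two incoming wires, so the graph of cross terms is planar. Represent each node by a connected set of lattice sites, tied together by equality penalties heavier than all other terms of the gate combined. Place the gates one below another, and join them by disjoint lattice paths whose sites are copy modules. The number $N\ge M$ of sites is polynomial in $M$.

For $z\in\{0,1\}^N$, let $H(z)=\sum_jH_j(z)$, and let $\rho(z)$ count the marked outputs equal to 1. With $\kappa=4^{1/\delta}$, define

$$\mu(z)\propto N^{-2H(z)}\kappa^{\rho(z)}. \tag{5}$$

**Lemma 3.3.** *If the formula is satisfiable, then $\mu(z_o=1)=1-o(1)$. If it is far, then $\mu(z_o=1)=o(1)$ and $\Gamma(\mu)\le N^C$.*

**Proof.** Let $\Omega_0=\{H=0\}$, which has one element for each input. For $z\notin\Omega_0$, define the *repair* $Rz$ by finding the last module $j$ with $H_j(z)>0$, and evaluating it and all later modules correctly. A *move* $(z,z')$ is either a repair $(z,Rz)$, or a pair in $\Omega_0$ whose inputs differ in one module $j$. In both cases the modules after $j$ are correct in $z$ and in $z'$.

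The *front* at $t$ consists of those outputs of modules up to $t$ that are not read by a module up to $t$. We claim that

$$\text{the two ends of a move differ in at most six bits of any front.} \tag{6}$$

Module $j$ creates at most two differences. These can reach the fan-outs of only one variable, which add at most four more. Copies, negations, swaps, OR gates and comparators never increase Hamming distance. This proves (6).

A repair lowers $H$ by at least 1, and by (6) it changes $\rho$ by at most 6. Moreover $z$ is determined by $Rz$, the index $j$, and the bits of $z$ in module $j$. Hence

$$\sum_{z:\,Rz=z'}\mu(z)\le\varepsilon\,\mu(z'),\qquad \varepsilon=CN\cdot N^{-2}\kappa^6=o(1). \tag{7}$$

Summing over $z'$ gives $\mu(\Omega_0)\ge1-\varepsilon$. For a far formula, $z_o=0$ throughout $\Omega_0$. For a satisfiable formula, the elements of $\Omega_0$ with $z_o=0$ have total weight at most $2^M$ in (5), while a satisfying assignment has weight at least $4^M$. This proves the statements about $z_o$.

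Now let the formula be far, so that $\mu$ is constant on $\Omega_0$. Subtract a constant from $\varphi$ so that it has mean zero on $\Omega_0$, and put

$$\mathcal D=\sum_{\text{moves }(z,z')}\mu(z)\,(\varphi(z)-\varphi(z'))^2.$$

The Poincaré inequality on the cube of inputs gives $\sum_{\Omega_0}\mu\varphi^2\le\mathcal D$. Outside $\Omega_0$, use $\varphi(z)^2\le2(\varphi(z)-\varphi(Rz))^2+2\varphi(Rz)^2$ and (7). Together these give $\mathsf E_\mu\varphi^2\le3\mathcal D+2\varepsilon\,\mathsf E_\mu\varphi^2$, so

$$\operatorname{Var}_\mu\varphi\le4\mathcal D. \tag{8}$$

We compare $\mathcal D$ with $\mathcal E_\mu$ by canonical paths (Jerrum and Sinclair, 1989). Carry out a move by changing the differing bits one at a time, in module order. Let $\tilde z$ be a state reached while module $t$ is being changed.

Modules before $j$ have the same penalties in $\tilde z$ as in $z$. Modules $j,\dots,t-1$ have penalty zero, as in $z'$. A module after $t$ has penalty zero unless it reads a changed bit, and by (6) at most six do. Thus $H(\tilde z)\le H(z)+C$ and $\rho(\tilde z)\ge\rho(z)-6$, so $\mu(\tilde z)\ge N^{-C}\mu(z)$.

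The move can be recovered from $\tilde z$, the index $j$, and the bits of $z$ in module $j$. Indeed the earlier modules and the other inputs are unchanged, and the rest follow by evaluation. So at most $CN$ paths pass through any state, and each has length at most $N$. Cauchy–Schwarz and (4) give $\mathcal D\le N^C\mathcal E_\mu(\varphi)$, and (8) completes the proof. □

In the spins $s_v=2z_v-1$, the law (5) is a nearest-neighbour Ising model,

$$\mu(s)\propto\exp\Big(\sum_{\{v,v'\}}K_{vv'}s_vs_{v'}+\sum_vK_vs_v\Big). \tag{9}$$

All coefficients are $O(\log N)$, and each nonzero $|K_{vv'}|$ is at least $\frac12\log N$.

### 3.3. Simulation at fixed interaction strength

We represent each spin in (9) by the phase of a long, thin Ising rectangle. Phases read through nearly independent terminals were used by Sly (2010), and on planar graphs by Goldberg et al. (2015). The additional requirement here is that each phase must be able to flip in polynomial time.

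For now we allow real site weights, including zeros. A site is *frozen* if its weight is supported on one label. It has *type* $(a,b)$ if its weight is supported on $a,b$, coded as $\sigma=-1,+1$. By choosing the site weights we can cancel any one-site factors and impose any fields.

By Lemma 3.2 there is a twisted walk $p_0,p_1,\dots,p_\ell=\bar p_0$, with $\ell\ge2$ and positive couplings $J_1,\dots,J_\ell$. In the lattice case we take $\ell$ even and $J_1=J(f)>J_c$. We describe that case first.

*Bricks.* Let $k=\lceil C_0\log N\rceil$, $r=\lceil C_1\log N\rceil$ and $L=10r(8k+2)$, where $C_0$ and then $C_1$ will be chosen large. A *brick* is a translate of $[0,L]\times[0,10r]$ whose even sites have type $p_0$ and whose odd sites have type $p_1$. After cancelling one-site factors, it is a zero-field Ising model with coupling above $J_c$. Its *terminals* are the points of its top and bottom sides, other than corners, at multiples of $10r$ from its left side.

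Give the site $v=(i,j)$ of (9) the brick with lower left corner

$$\big((i-j)(L/2+10r),\ (i+j)(10r+\ell)\big).$$

The bricks form a wall with courses $\ell$ apart. Neighbouring sites of (9) receive bricks in consecutive courses, with $4k-1$ pairs of terminals facing each other. All terminals are even sites.

*Links.* Two facing terminals $t,t'$ can be joined by a vertical chain with types $p_0,p_1,p_0,\dots,p_0$, or with the types of the twisted walk. The first chain has positive effective coupling. The second has negative effective coupling, because $p_\ell$ is $p_0$ with its coding reversed.

Put a field $\theta$ on the first interior site of the chain. Let $J'$ be the absolute effective coupling of the rest of the chain beyond that site. Summing over the interior leaves a coupling of absolute value $A$, where

$$e^{4A}=\frac{\cosh2\theta+\cosh(2J_1+2J')}{\cosh2\theta+\cosh(2J_1-2J')}.$$

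This value decreases continuously to zero as $\theta$ runs from $0$ to $\infty$. After cancelling the fields induced at $t$ and $t'$, a link therefore contributes a factor proportional to $1+\lambda\sigma_t\sigma_{t'}$. Any $0<|\lambda|\le\lambda_0$ is available, where $\lambda_0<1$ is a positive constant. A field factor $1+\lambda\sigma_t$ at a single terminal will count as a link with one end.

Let $m\in[c,1-c]$ be the number given by Theorem A in the Appendix. For each nonzero $K_{vv'}$, install $k$ links between the two bricks. For each $v$, install $k$ one-ended links. Use each terminal at most once, and choose the parameters by

$$m^2\lambda=\tanh(K_{vv'}/k),\qquad m\lambda=\tanh(K_v/k), \tag{10}$$

respectively. For large $C_0$, independently of $r$, these satisfy $|\lambda|\le\lambda_0/2$. The two-ended parameters are bounded away from zero, so all the fields used are bounded.

Freeze every other site of a square box containing the wall. Let $\nu$ be the resulting Ising law on the unfrozen sites.

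*General families.* For Theorem 2.3 we use the same layout, installing only the interactions that we need. A section is realized by putting the remaining arguments of its interaction on new frozen sites. Each brick edge is replaced by a fixed number of parallel paths of types $p_0,p_1,p_0$, enough to make their combined coupling exceed $J_c$. Positive links use the chain $p_0,p_1,p_0$, and negative links use the twisted walk. The factor graph is planar and has bounded degree. From here on the two cases are treated together.

*Phases.* Let $\mathcal T_v$ be the set of terminals used in brick $v$, so that $|\mathcal T_v|\le5k$. Let $\nu_v$ be the zero-field law of the brick on its own. Expand the law of its terminals in the products $\prod_{t\in B}\sigma_t$. By Theorem A and spin-flip symmetry, it differs at each point by at most $CL^5e^{-cr}$ from

$$Q_v(\sigma)=\frac12\sum_{s_v=\pm1}\ \prod_{t\in\mathcal T_v}\frac{1+ms_v\sigma_t}{2}.$$

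Since $Q_v\ge(c/2)^{5k}$, a large $C_1$ makes the ratio of the two laws lie in $[e^{-1/N^2},e^{1/N^2}]$.

Now define a joint law of phases $s$ and unfrozen spins $\sigma$ by

$$\hat\nu(s,\sigma)\propto\prod_v\Big[\nu_v(\sigma_{\text{brick }v}\mid\sigma_{\mathcal T_v})\prod_{t\in\mathcal T_v}(1+ms_v\sigma_t)\Big]\prod_{\text{links }e}W_e(y_e). \tag{11}$$

Here $y_e$ lists the spins of link $e$, including its terminals, and $W_e$ is its Ising weight. The $\sigma$-marginal of $\hat\nu$ is within a factor $e^{\pm2/N}$ of $\nu$.

Summing (11) over the brick interiors and then over a link leaves a factor proportional to $1+m^2\lambda s_vs_{v'}$ or $1+m\lambda s_v$. By (10), the $s$-marginal of $\hat\nu$ is exactly $\mu$.

Let $E$ be the event that at least half of $\mathcal T_o$ has spin $+1$. By (11), the conditional probability of $s_o=1$ given $\sigma$ is at least $1/2$ on $E$ and at most $1/2$ off $E$. Hence

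$$\hat\nu(E)\le2\mu(s_o=1),\qquad \hat\nu(E^c)\le2\mu(s_o=-1). \tag{12}$$

### 3.4. Mixing of the simulated model

**Lemma 3.4.** *We have $\Gamma(\nu)\le N^C(\Gamma(\mu)+2)$.*

**Proof.** Let $\Lambda_v$ consist of brick $v$, its links, and the bricks linked to it. For a function $\varphi(\sigma)$, working under $\hat\nu$, put

$$\varphi_v=\mathsf E[\varphi\mid\sigma_{\Lambda_v^c}],\qquad D_v=\mathsf E(\varphi-\varphi_v)^2.$$

Given $s$, the links $y_e$ are independent, and the law of each depends only on the phases at its ends. Given $(s,y)$, the brick interiors are independent, and the law of each depends only on its own terminals. Write

$$\operatorname{Var}\varphi=\operatorname{Var}\mathsf E[\varphi\mid s]+\mathsf E\operatorname{Var}\big(\mathsf E[\varphi\mid s,y]\,\big|\,s\big)+\mathsf E\operatorname{Var}(\varphi\mid s,y). \tag{13}$$

The function $\varphi_v$ involves only links not attached to $v$, and bricks whose used terminals all belong to such links. Hence $\mathsf E[\varphi_v\mid s]$ does not depend on $s_v$. By Jensen's inequality,

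$$\mathsf E\operatorname{Var}\big(\mathsf E[\varphi\mid s]\,\big|\,s_{-v}\big)\le\mathsf E\big(\mathsf E[\varphi-\varphi_v\mid s]\big)^2\le D_v.$$

The first term in (13) is therefore at most $\Gamma(\mu)\sum_vD_v$.

Similarly, $\mathsf E[\varphi_v\mid s,y]$ does not depend on the links attached to $v$, and $\varphi_v$ does not depend on the interior of brick $v$. Group the links by assigning each to one of its ends. The Efron–Stein inequality then bounds each of the last two terms in (13) by $\sum_vD_v$.

The variance and the $D_v$ are minima of squared $L^2$ distances, so they change by at most a factor $e^{2/N}$ on passing to $\nu$. We obtain

$$\operatorname{Var}_\nu\varphi\le2(\Gamma(\mu)+2)\sum_v\mathsf E_\nu\operatorname{Var}_\nu(\varphi\mid\sigma_{\Lambda_v^c}). \tag{14}$$

It remains to pass from blocks to sites, for which we use the cutwidth argument of Berger et al. (2005). Let $\nu'$ be the conditional law on $\Lambda_v$ given any outside spins. List the sites of $\Lambda_v$ column by column, placing any site that subdivides a brick edge next to an end of that edge. Since $\Lambda_v$ lies in three courses, the couplings across any cut of this list have total absolute value at most $W=O(r)$.

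Join two configurations $x,x'$ by changing their sites in this order. If $\xi$ is an intermediate configuration and $\xi'$ is the complementary hybrid of $x$ and $x'$, the fields cancel and

$$\nu'(x)\nu'(x')\le e^{4W}\nu'(\xi)\nu'(\xi').$$

Fix a directed step and take $\xi$ to be its less likely end. Then $\xi'$ determines $(x,x')$, so the paths through this step have total weight at most $e^{4W}\nu'(\xi)$. Cauchy–Schwarz and (4) give $\Gamma(\nu')\le C|\Lambda_v|e^{4W}\le N^C$. Each site lies in at most five blocks, so (14) proves the lemma. □

**Proof of Proposition 3.1.** The number $n$ of sites is polynomial in $N$. The nonzero site weights lie in $[e^{-C},e^C]$, and they can be approximated in polynomial time because $m$ can. Round them to rationals with relative error at most $n^{-2}$. This changes every probability, and also $\Gamma(\nu)$, by a factor $1+o(1)$. Then replace every zero weight by $\zeta=N^{-C_2}$, with $C_2$ a large integer. The result is a model $\pi$ of the required form.

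Call a label *forbidden* at a site if its weight there was zero. Degrees and interactions are bounded, so in any environment a Gibbs update chooses a forbidden label with probability at most $C\zeta$. Consequently $\|\pi-\nu\|\le Cn\zeta+o(1)=o(1)$. Lemma 3.3 and (12) now give the claims about $\pi(E)$.

Suppose the formula is far. Lemmas 3.3 and 3.4 give $\Gamma(\nu)\le N^C$. The Gibbs sampler for the rounded $\nu$ has nonnegative spectrum and least stationary probability at least $e^{-Cn}$. It therefore satisfies $\bar d(t_0)\le1/20$ for some $t_0\le Cn^2\Gamma(\nu)\le N^C$, with an exponent independent of $C_2$.

Start the Gibbs sampler for $\pi$ anywhere. In $t_1=\lceil n\log(40n)\rceil$ steps it updates every site, except with probability $1/40$. If it has chosen no forbidden label, it is then in the support of $\nu$, where the two kernels differ by at most $C\zeta$ per step. Its distance $\bar d$ thus satisfies

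$$\bar d(t_0+t_1)\le\frac1{20}+\frac2{40}+C\zeta(t_0+t_1)\le\frac14$$

for large $C_2$. Hence $\tau(h)\le M^C$. □

## 4. Examples

The hypotheses of the theorems can be checked from the finitely many couplings (2). In an attractive order, every edge of the graph in Section 3.1 preserves the orientation of a pair. In a repulsive order, every edge reverses it. An even twisted walk therefore excludes both. Below, all interactions are rational, and the negative statements assume NP ≠ RP.

### 4.1. Example: a hidden order

Let $f(a,b)=1+\theta\,\eta(a)\eta(b)>0$, where $\eta$ is a nonconstant score on the labels. Then

$$f(a,c)f(b,d)-f(a,d)f(b,c)=\theta\,(\eta(b)-\eta(a))(\eta(d)-\eta(c)).$$

For $\theta>0$, ranking the labels by $\eta$ gives a self-timing perfect sampler on every graph. For $\theta<0$ the same ranking gives one on the square lattice. In that case there is none for general planar graphs, since a pair with distinct scores is adjacent to its own reversal.

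### 4.2. Example: the Potts prior

Let $f(a,b)=\gamma>1$ if $a=b$, and $f(a,b)=1$ otherwise. Then $J(f)=\frac12\log\gamma$. With two labels $f$ is attractive. With three or more,

$$(1,2),\ (1,2),\ (1,3),\ (2,3),\ (2,1)$$

is an even twisted walk.

So two-class image segmentation has a self-timing perfect sampler for every $\gamma$. With three or more classes and arbitrary likelihoods it has none once $\gamma>1+\sqrt2$, even on the square lattice. On general planar graphs it has none for any $\gamma>1$.

### 4.3. Example: pairwise difference priors

Take grey levels $S=\{0,\dots,d\}$ and $f(a,b)=e^{-\psi(a-b)}$, where $\psi$ is even and $0=\psi(0)<\psi(1)\le\dots\le\psi(d)$.

Every pair has a loop, so no order is repulsive. For $a<b<c$,

$$4J_f((a,b),(a,c))=\psi(b-a)+\psi(c-a)-\psi(c-b)>0,$$

and likewise $(a,c)$ is adjacent to $(b,c)$. All naturally increasing pairs are thus connected, so only the natural order or its reverse can be attractive. That order is attractive exactly when $\psi(j-1)+\psi(j+1)\ge2\psi(j)$ for $|j|<d$.

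Hence convex penalties, such as the quadratic and the absolute value, have self-timing perfect samplers. Since $J(f)\ge\psi(d)/2$, a non-convex penalty has none on the square lattice once $\psi(d)>\log(1+\sqrt2)$.

## Appendix A. The terminals of an Ising brick

We use the random-cluster model with cluster weight 2 and edge parameter $p=1-e^{-2J}$, where $J>J_c$. For duality, the FKG inequality and comparison of boundary conditions, see Grimmett (2006). Let $\Phi_G$ be the free measure on a rectangle $G$. By the Edwards–Sokal coupling, $\mathsf E\prod_{t\in B}\sigma_t$ is the $\Phi_G$-probability that every cluster contains an even number of points of $B$.

The dual model is subcritical, so its infinite-volume connection probabilities decay exponentially (Aizenman et al., 1987). Alexander (2004) proves that in two dimensions such decay then holds for connections inside simply connected finite regions, uniformly over regions and boundary conditions. We need this only for rectangles, in the following dual form.

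(D) *Under $\Phi_G$, two unit faces of $G$ at distance $d$ are joined by a path of faces of $G$ crossing only closed edges with probability at most $Ce^{-cd}$.*

**Theorem A.** *Fix $J>J_c$. There are $c,C>0$ such that for each large integer $r$ there is an $m\in[c,1-c]$ with the following property. In the free zero-field Ising model on $G=[0,L]\times[0,10r]$, where $L$ is a multiple of $10r$, every set $B$ of an even number of terminals satisfies*

$$\Big|\mathsf E\prod_{t\in B}\sigma_t-m^{|B|}\Big|\le CL^5e^{-cr}.$$

*Given $J$, the number $m$ can be computed to $b$ bits in time polynomial in $2^r$ and $b$.*

**Proof.** Distances are in the maximum norm. For a terminal $t$, let $G_t$ be the part of $G$ within distance $4r$ of $t$. These rectangles are disjoint. Let $A_t(d)$ be the event that $t$ is joined, inside $G_t$, to a point at distance $d$.

Define $m$ as the probability of $A_t(4r)$ on $G_t$ when its three sides at distance $4r$ are wired. This is the magnetization at $t$ with plus spins on those sides, so a transfer matrix of size $2^{O(r)}$ computes it.

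*Bounds on $m$.* The three edges at $t$ are all closed with probability at least $(1-p)^3$, so $m\le1-c$.

For the lower bound, work with $\Phi_{G_t}$. By (D), we can fix $r_0$ so that, with probability at least $1/2$, no dual path joins two faces along the side containing $t$ that lie beyond distance $r_0$ on opposite sides of $t$. If in addition the $2r_0$ edges of that side nearest $t$ are open, then $A_t(4r)$ occurs. Both events are increasing, so FKG gives $m\ge\frac12(p/2)^{2r_0}$.

*One large cluster.* Divide $G$ into horizontal bands of width $r$, and also into vertical bands of width $r$. Let $\mathcal G$ be the event that every band has an open crossing in its long direction. A failure produces a dual path across a band. Thus (D) gives $\Phi_G(\mathcal G^c)\le\epsilon$, where $\epsilon=CL^4e^{-cr}$, and we may assume $\epsilon<1$.

On $\mathcal G$ all these crossings lie in one cluster. Any open path of diameter at least $2r$ traverses a band in its short direction, and so belongs to that cluster. A terminal outside it is therefore the only terminal in its own cluster. On $\mathcal G$, the following three events consequently coincide: the parity event for $B$, the event $\bigcap_{t\in B}A_t(2r)$, and the event $\bigcap_{t\in B}A_t(4r)$.

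*Upper estimate.* Given the edges outside $G_t$, the probability of $A_t(4r)$ is at most $m$, by comparison of boundary conditions. Hence

$$\Phi_G\Big(\bigcap_{t\in B}A_t(4r)\Big)\le m^{|B|}.$$

*Lower estimate.* Given the same edges, the probability of $A_t(2r)$ is at least $\Phi_{G_t}(A_t(2r))$. Apply (D) to the three bands of width $r$ along the far sides of $G_t$. With $\Phi_{G_t}$-probability at least $1-\epsilon$, they contain an open arch around $t$ with both ends on the side containing $t$.

Condition on the outermost such arch. The edges inside it have the random-cluster law with the arch wired, and this dominates the restriction of the measure defining $m$. Any path realizing $A_t(4r)$ must reach the arch. So $t$ is joined to the arch, and $A_t(2r)$ occurs, with conditional probability at least $m$. Hence

$$\Phi_G\Big(\bigcap_{t\in B}A_t(2r)\Big)\ge\big((1-\epsilon)m\big)^{|B|}.$$

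The correlation therefore differs from $m^{|B|}$ by at most $(|B|+1)\epsilon\le CL^5e^{-cr}$. □
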